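# Independent passive sampling in reproducing kernel Hilbert spaces: only the leading eigenvalues cost a logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many independently drawn labels kernel ridge regression needs. Giménez-Febrer, Pagès-Zamora and Santamaría bound the risk with tolerance $t$ and failure probability $\delta$ using $O(t^{-2}d_{\rm eff}\log(N/\delta))$ leverage score samples, where $d_{\rm eff}$ is the effective dimension and $N$ the number of inputs. Sharper analyses replace $N$ by $d_{\rm eff}$ but keep the product. It is shown here that, for the same estimator,

$$O\big(t^{-1}d_{\rm eff}+t^{-2}d_{\rm top}\log(2k/\delta)\big)$$

independent samples suffice once a second score is added to the sampling distribution. Here $k$ counts the eigenvalues above a multiple of $t$ times the regularization parameter, and $d_{\rm top}\le\min\{k,d_{\rm eff}\}$. At fixed tolerance, a matching lower bound holds for every spectrum with $k\ge2$ and all independent sampling schemes. The proof rests on a one-sided matrix concentration inequality obtained through a Schur complement.

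**Keywords:** Kernel ridge regression, Leverage score, Matrix concentration, Nyström approximation, Passive sampling

## 1. Introduction

When labels are expensive, the training set should be chosen with care. A passive scheme chooses it before any label is seen, so that all labels can be requested at once. The simplest such schemes draw inputs independently from one distribution. They need no coordination between draws, and they also describe data whose distribution the user does not control.

For kernel ridge regression (KRR) on $N$ inputs, Giménez-Febrer, Pagès-Zamora and Santamaría [1], building on [2], sample in proportion to the leverage scores of the kernel matrix. Their main result, Theorem 3, compares the resulting risk with that of the fully labeled problem when the number of draws satisfies

$$s\ge\Big(\frac{2d_{\rm eff}}{t^2}+\frac{2}{3t}\Big)\log\frac N\delta. \tag{1}$$

To our knowledge, the best general condition for independent sampling is of order $t^{-2}d_{\rm eff}\log(d_{\rm eff}/\delta)$ [3–5]. The same product of a dimension and a logarithm appears in recovery from random points [6,7] and in recent work on constrained regression [8]. Gittens [9] avoids it when the trailing spectrum is flat and the leading eigenvectors are incoherent. A coupon collector argument shows that it is necessary for some kernels [10].

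Designs built by sparsification need only $O(d_{\rm eff})$ points at fixed tolerance [11,12], which is optimal in the worst case [13]. Their points, however, are selected jointly. These results leave a logarithmic gap in the cost of independent sampling for a given spectrum.

This paper closes that gap. For the estimator of [1] and a suitable distribution, (1) is replaced by

$$s\ge\frac{72\,d_{\rm eff}}{t}+\frac{198\,d_{\rm top}}{t^2}\log\frac{2k}{\delta}, \tag{2}$$

where $k$ and $d_{\rm top}$ depend only on the leading eigenvalues. The effective dimension thus loses both the logarithm and one power of $1/t$. At fixed tolerance the count is of order $d_{\rm eff}+k\log(k/\delta)$, which is shown to be optimal among independent schemes. In particular, independent sampling matches the order of sparsification whenever $k\log(k/\delta)=O(d_{\rm eff})$.

Section 2 sets up the risk function. Section 3 proves the concentration inequality, and Section 4 gives the risk bound and the lower bound. Section 5 evaluates them on examples and Section 6 concludes.

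**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $\|\cdot\|_{\rm F}$ is the Frobenius norm, and $\preceq$ is the semidefinite order. The $i$th entry of a vector $x$ is $x(i)$, and $1_U$ is the indicator vector of a set $U$. Logarithms are natural.

## 2. Sampling and reconstruction in kernel ridge regression

Let $K=Q\Sigma Q^T$ be an $N\times N$ kernel matrix with eigenvalues $\sigma_1\ge\dots\ge\sigma_N\ge0$ and orthonormal eigenvectors $q_j$. The unknown function is $f=K\alpha$, with $\|f\|_{\mathcal H}^2=\alpha^TK\alpha$. The labels are $y=f+w$, where $w$ has mean zero and covariance $\nu^2I$.

Indices $i_1,\dots,i_s$ are drawn from a distribution $p$, independently of each other and of $w$. Row $r$ of the sampling matrix $S$ is $e_{i_r}^T/\sqrt{sp_{i_r}}$, and $W=S^TS$ is diagonal. As in [1], the estimate and its risk are

$$\hat f=KS^T(SKS^T+\mu I)^{-1}Sy,\qquad R_\mu(S)=\mathbb E_w\|f-\hat f\|^2,$$

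with $\mu>0$. The regularized Nyström approximation is $\tilde T=KS^T(SKS^T+\mu I)^{-1}SK$. Define

$$a_j=\frac{\sigma_j}{\sigma_j+\mu},\quad A={\rm diag}(a_j),\quad V=A^{1/2}Q^T,\quad H=V^TV.$$

The leverage scores are $l_i=H_{ii}=\sum_ja_jq_j(i)^2$, and $d_{\rm eff}=\sum_il_i$. It is assumed that $p_i>0$ whenever $l_i>0$, so that $\hat A=VWV^T$ has mean $A$.

The following lemma restates Lemma 2 and the bias–variance decomposition of [1].

**Lemma 1.** *Let $M=I-A+\hat A$, which is positive definite. Then $K-\tilde T=\mu V^TM^{-1}V$ and*

$$R_\mu(S)=\|(K-\tilde T)\alpha\|^2+\nu^2\|A^{1/2}M^{-1}VW\|_{\rm F}^2. \tag{3}$$

**Proof.** Let $\Phi=\Sigma^{1/2}Q^T$. The matrix inversion lemma gives

$$\hat f=\Phi^T(\Phi W\Phi^T+\mu I)^{-1}\Phi Wy,\qquad K-\tilde T=\mu\Phi^T(\Phi W\Phi^T+\mu I)^{-1}\Phi.$$

Substitute $\Phi W\Phi^T+\mu I=(\Sigma+\mu I)^{1/2}M(\Sigma+\mu I)^{1/2}$, and use $\mathbb E_w\hat f=\tilde T\alpha$. □

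For the fully labeled problem $M=I$, so

$$R_\mu(I)=b_I^2+v_I,\qquad b_I=\mu\|H\alpha\|,\qquad v_I=\nu^2\,{\rm Tr}(H^2).$$

**Remark 1.** The bound printed in [1, Theorem 3] is

$$R_\mu(S)\le R_\mu(I)+\frac{\mu t}{1-t}\|\alpha\|^2+\frac{\nu^2}{(1-t)^2}{\rm Tr}(W-I),$$

and it needs two corrections. First, the spectral estimate behind it bounds the squared bias by $(b_I+\frac{\mu t}{1-t}\|\alpha\|)^2$, which is the form kept below.

Second, the noise term is too small. Take $K=qq^T$ with all entries of $q$ equal to $N^{-1/2}$, and $\alpha=0$. Leverage score sampling is then uniform and ${\rm Tr}(W-I)=0$. However, $R_\mu(S)=\|Wq\|^2R_\mu(I)\ge(N/s)R_\mu(I)$ for every draw. A valid bound must therefore allow the variance to grow by a factor $N/s$.

## 3. A one-sided concentration inequality

The usual analysis bounds $\|A-\hat A\|$, and this cannot give (2). To see why, let $q_1$ be constant, $a_1=1/2$, and all other $a_j$ equal to a fixed positive number below $t/2$. With uniform sampling and $s$ of order $d_{\rm eff}$, some input is drawn on the order of $\log N/\log\log N$ times, so $\|\hat A\|$ diverges with $N$. Such repetitions only increase $\hat A$, and the theorem below is not affected by them.

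**Theorem 1.** *Let $z_1,\dots,z_s$ be independent copies of a random vector $z\in\mathbb R^N$. Suppose that $\hat C=\sum_rz_rz_r^T$ has mean $C={\rm diag}(c_j)$ with $1\ge c_1\ge\dots\ge c_N$. Fix $t,\varepsilon>0$ and let $k=\#\{j:c_j>t/2\}$. If, almost surely,*

$$\|z\|^2\le\frac{t^2}{16}\qquad\text{and}\qquad\sum_{j\le k}c_jz(j)^2\le\varepsilon, \tag{4}$$

*then*

$$\Pr\big(\lambda_{\max}(C-\hat C)>t\big)\le k\exp\Big(-\frac{t^2}{66\,\varepsilon}\Big).$$

The proof uses the exchangeable pairs method of Mackey et al. [14]. The idea that the logarithm should multiply a covariance parameter smaller than the matrix variance is due to Bandeira, Boedihardjo and van Handel [15]. One-sided Gaussian comparisons for positive semidefinite sums are given by Tropp [16]. Those bounds involve the ambient dimension, whereas here the last $N-k$ coordinates enter only through the first condition in (4).

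For random matrices write $\langle X,Y\rangle=\mathbb E\,{\rm Tr}(X^TY)$ and $\|X\|_E^2=\langle X,X\rangle$. Let $\mathbb E_r$ denote expectation over $z_r$ alone, and set

$$\mathcal D(F)=\sum_{r=1}^s\|F-\mathbb E_rF\|_E^2.$$

Let $u_r$ hold the first $k$ entries of $z_r$, and let $Y_r=z_ru_r^T-\mathbb E z_ru_r^T$. The next lemma, proved in Appendix A, is a discrete analogue of the $L^2$ bound for the divergence operator in Malliavin calculus [17].

**Lemma 2.** *Under the assumptions of Theorem 1, every bounded $k\times k$ matrix function $F$ of $z_1,\dots,z_s$ satisfies*

$$\Big\|\sum_rY_r\,\mathbb E_rF\Big\|_E^2\le\frac{t^2}{16}\|F\|_E^2+2\varepsilon\,\mathcal D(F).$$

**Proof of Theorem 1.** The case $k=0$ is trivial, so let $k\ge1$. Put $\tau=t/2$ and write $C={\rm diag}(C_1,C_2)$, where $C_1$ is $k\times k$ and $C_2\preceq\tau I$.

*Step 1: reduction to $k$ dimensions.* Let $\Pi$ project onto the last $N-k$ coordinates, and define the Schur complement

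$$G=J^T(\hat C+\tau\Pi)J,\qquad J=\begin{bmatrix}I\\B\end{bmatrix},\qquad B=-(\hat C_{22}+\tau I)^{-1}\hat C_{21}.$$

If $k=N$, then $J=I$ and all terms containing $B$ are absent. For every $x=(x_1,x_2)$,

$$x_1^TGx_1\le x^T\hat Cx+\tau\|x_2\|^2. \tag{5}$$

Let $Z=C_1-G$. If $Z\preceq tI$, then (5) gives

$$x^T(C-\hat C)x\le t\|x_1\|^2+2\tau\|x_2\|^2=t\|x\|^2.$$

It therefore suffices to bound $\lambda_{\max}(Z)$. For $\theta\ge0$ define

$$m(\theta)=\mathbb E\,{\rm Tr}\,e^{\theta Z},\quad F=\frac{e^{\theta Z/2}}{\sqrt{m(\theta)}},\quad \zeta=\langle F,ZF\rangle,\quad \beta=\tau\|BF\|_E^2.$$

All these matrices are bounded, $\|F\|_E=1$, and $\zeta=(\log m)'(\theta)$.

*Step 2: a bound on $\mathcal D(F)$.* For symmetric matrices $X$ and $Y$,

$$\|e^{X/2}-e^{Y/2}\|_{\rm F}^2\le\tfrac14{\rm Tr}\big((X-Y)(e^X-e^Y)\big).$$

For scalars this is the Cauchy–Schwarz inequality applied to $\int_y^xe^{u/2}du$. The matrix case follows by summing over pairs of eigenvalues, weighted by the squared inner products of the eigenvectors.

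Let the superscript $(r)$ mean that $z_r$ is replaced by an independent copy $z_r'$. By exchangeability,

$$\mathcal D(F)=\frac12\sum_r\|F-F^{(r)}\|_E^2\le\frac\theta4\sum_r\mathbb E\,{\rm Tr}\big((Z-Z^{(r)})F^2\big).$$

Applying (5) to the modified sample with $x=Jx_1$ shows that

$$Z-Z^{(r)}=G^{(r)}-G\preceq J^T(z_r'z_r'^T-z_rz_r^T)J.$$

After averaging over $z_r'$ and summing over $r$, the right side becomes

$$J^T(C-\hat C)J=Z+B^T(C_2+\tau I)B\preceq Z+2\tau B^TB.$$

Hence

$$\mathcal D(F)\le\frac\theta4(\zeta+2\beta). \tag{6}$$

*Step 3: a bound on $\zeta$.* Let $\Psi=JF$ and $F_r=\mathbb E_rF$. Completing the square gives

$$\|z_r^T\Psi\|^2\ge2\,{\rm Tr}(\Psi^Tz_ru_r^TF_r)-\|u_r^TF_r\|^2.$$

The matrix $\mathbb Ez_ru_r^T$ has upper block $C_1/s$ and lower block zero. Also, the upper block of $\Psi$ is $F$, and $F_r$ is independent of $z_r$. Taking expectations and summing therefore yields

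$$
\begin{aligned}
\langle\Psi,\hat C\Psi\rangle&\ge2\Big\langle\Psi,\sum_rY_rF_r\Big\rangle+\frac1s\sum_r\langle F_r,C_1F_r\rangle\\
&\ge2\Big\langle\Psi,\sum_rY_rF_r\Big\rangle+\langle F,C_1F\rangle-\frac{c_1}s\mathcal D(F),
\end{aligned}
$$

where the second line uses $\langle F-F_r,C_1F_r\rangle=0$.

By definition, $\langle F,C_1F\rangle-\langle\Psi,\hat C\Psi\rangle=\zeta+\beta$ and $\|\Psi\|_E^2=1+\beta/\tau$. Taking expectations in (4) gives $\varepsilon\ge c_1^2/s$, so $c_1/s\le\varepsilon/\tau$. Now use Lemma 2 and the inequality $2ab\le\frac\tau2a^2+\frac2\tau b^2$:

$$\zeta+\beta\le\frac\tau2\Big(1+\frac\beta\tau\Big)+\frac2\tau\Big(\frac{\tau^2}4+2\varepsilon\mathcal D(F)\Big)+\frac\varepsilon\tau\mathcal D(F).$$

That is,

$$\zeta+\frac\beta2\le\tau+\frac{5\varepsilon}\tau\mathcal D(F). \tag{7}$$

*Step 4: integration.* If $\zeta\ge0$, then (6) gives $\mathcal D(F)\le\theta(\zeta+\beta/2)$. Inserting this in (7),

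$$(\log m)'(\theta)=\zeta\le\frac{\tau}{1-5\varepsilon\theta/\tau},\qquad 0\le\theta<\frac{\tau}{5\varepsilon}.$$

This bound is trivially true when $\zeta<0$. Since $m(0)=k$, integration up to $\theta_0=\tau/(10\varepsilon)$ gives $m(\theta_0)\le k\exp(\tau^2\log2/(5\varepsilon))$. By Markov's inequality,

$$\Pr(\lambda_{\max}(Z)>t)\le e^{-2\tau\theta_0}m(\theta_0)\le k\exp\Big(-\frac{(1-\log2)\,t^2}{20\,\varepsilon}\Big).$$

Finally, $20/(1-\log2)<66$. □

## 4. Passive sampling with two scores

### 4.1. Risk bound

Fix $t\in(0,1)$. From now on let

$$k=\#\{j:a_j>t/2\},\qquad h_i=\sum_{j\le k}a_j^2\,q_j(i)^2,\qquad d_{\rm top}=\sum_ih_i=\sum_{j\le k}a_j^2.$$

The score $h_i$ differs from $l_i$ by squaring the spectral weights and dropping the small ones. Thus $h_i\le l_i$ and $d_{\rm top}\le\min\{k,d_{\rm eff}\}$. The quality of a distribution $p$ is measured by

$$\rho_1=\max_i\frac{l_i}{p_i},\qquad\rho_2=\max_i\frac{h_i}{p_i},$$

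with $0/0=0$. The main result follows, with proof in Appendix B.

**Theorem 2.** *Let $t,\delta\in(0,1)$ and $k\ge1$, and suppose that*

$$s\ge\frac{24\rho_1}{t}+\frac{66\rho_2}{t^2}\log\frac{2k}\delta. \tag{8}$$

*Then, with probability at least $1-\delta$,*

$$\|K-\tilde T-\mu H\|\le\frac{\mu t}{1-t}, \tag{9}$$

*and, simultaneously for all $\alpha$ and $\nu$,*

$$R_\mu(S)\le\Big(b_I+\frac{\mu t}{1-t}\|\alpha\|\Big)^2+\min\{v_1,v_2\}, \tag{10}$$

*where*

$$v_1=\frac{\|W\|}{1-\sqrt t}\Big(v_I+\nu^2\,{\rm Tr}\big(H^2(I-H)(W-I)\big)\Big),\qquad v_2=\frac{2\nu^2}{(1-t)^2}\sum_il_iW_{ii}^2.$$

*The trace in $v_1$ has mean zero, and $\mathbb Ev_2\le2\nu^2(d_{\rm eff}+N\rho_1/s)/(1-t)^2$.*

As in [1], the noise term depends on $S$ and can be evaluated before any label is requested. The term $v_1$ is the full-data variance, up to a centered correction, multiplied by the largest weight. This is the factor that Remark 1 shows to be unavoidable. The term $v_2$ shows that the noise contribution has no logarithm on average.

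### 4.2. Choice of the sampling distribution

For the distribution $p_i=l_i/d_{\rm eff}$ of [1], one has $\rho_2\le\rho_1=d_{\rm eff}$. Up to constants, Theorem 2 then replaces $\log(N/\delta)$ in (1) by $\log(2k/\delta)$ without changing the method. The full gain is obtained by mixing the two scores.

**Corollary 1.** *Let*

$$p_i=\frac13\Big(\frac{l_i}{d_{\rm eff}}+\frac{h_i}{d_{\rm top}}+\frac1N\Big).$$

*Then the conclusions of Theorem 2 hold under condition (2), and each draw contributes at most $3N/s$ to $W$.*

**Proof.** Here $\rho_1\le3d_{\rm eff}$, $\rho_2\le3d_{\rm top}$ and $p_i\ge1/(3N)$. □

Theorem 2 also sharpens the noiseless theory. Let $T=KS^T(SKS^T)^\dagger SK$ be the Nyström approximation. Then $\|K-T\|$ is the largest squared error of kernel interpolation over $\|f\|_{\mathcal H}\le1$. The distribution in the next statement is that of Krieg and Ullrich [6].

**Corollary 2.** *Let $r\ge1$ be such that $\Lambda_r=\sum_{j>r}\sigma_j>0$, and let*

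$$p_i=\frac1{2r}\sum_{j\le r}q_j(i)^2+\frac1{2\Lambda_r}\sum_{j>r}\sigma_jq_j(i)^2.$$

*If $s\ge1400\,r\log(2r/\delta)$, then with probability at least $1-\delta$,*

$$\|K-T\|\le6\sigma_{r+1}+384\,\frac{\Lambda_r}{s}.$$

**Proof.** Take $t=1/2$ and $\mu=3\sigma_{r+1}+192\Lambda_r/s$, so that $k\le r$. If $k=0$, then $\|K-T\|\le\sigma_1\le\mu$. Otherwise $\rho_2\le2r$ and $\rho_1\le2r+2\Lambda_r/\mu$. The right side of (8) is then at most

$$s/2+96r+528r\log(2r/\delta)\le s.$$

Since $\tilde T\preceq T\preceq K$, (9) gives $\|K-T\|\le2\mu$. □

The bounds of [3,6,7] for independent points contain $\Lambda_r/r$, which is of order $(\log s)\Lambda_r/s$ when $s$ is of order $r\log r$. Corollary 2 removes this logarithm from the tail term.

### 4.3. Optimality

For $t=1/2$ one has $k=\#\{j:\sigma_j>\mu/3\}$. By Corollary 1, $O(d_{\rm eff}+k\log(2k/\delta))$ draws give $\|K-\tilde T\|\le2\mu$ for every kernel. By (3), this norm is the largest bias over $\|\alpha\|\le1$. The next theorem, proved in Appendix C, gives the converse. It realizes the obstructions of [13] and [10] in a single kernel with prescribed spectrum.

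**Theorem 3.** *For all $\sigma_1\ge\dots\ge\sigma_N\ge0$ there is a kernel matrix with these eigenvalues and the following property. Let $\mu>0$ be such that $k=\#\{j:\sigma_j>\mu/3\}\ge2$, let $0<\delta\le1/6$, and draw*

$$1\le s\le\frac1{16}\Big(d_{\rm eff}+k\log\frac k\delta\Big)$$

*inputs independently from any distribution. With probability greater than $\delta$, some $f$ with $\|f\|_{\mathcal H}=1$ and $\|f\|^2\ge\mu/12$ vanishes at all sampled inputs. On that event, $\|K-\tilde T\|\ge\mu/12$ for every choice of weights and regularization parameter in $\tilde T$.*

The functions $f$ and $-f$ produce the same data, so no other estimator avoids this error over the unit ball. Hence $d_{\rm eff}+k\log(k/\delta)$ is the worst-case cost of independent sampling for each such spectrum, up to absolute constants in the count and in the accuracy. This statement concerns guarantees that are uniform in $f$ and a fixed tolerance. Optimality as $t\to0$ is not claimed.

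## 5. Examples

Let $\sigma_j=j^{-\omega}$, $\mu=\sigma_r$ with $2\le r\le N$, $t=1/2$ and $\delta\le1/6$. Then $k$ and $d_{\rm top}$ are of order $r$. The table gives orders of magnitude, with constants depending on $\omega$.

| Decay | $d_{\rm eff}$ | Earlier bound [3–5] | Corollary 1 and Theorem 3 |
|---|---|---|---|
| $\omega>1$ | $r$ | $r\log(r/\delta)$ | $r\log(r/\delta)$ |
| $\omega=1$ | $r\log(eN/r)$ | $r\log(eN/r)\log(d_{\rm eff}/\delta)$ | $r\log(N/\delta)$ |
| $0<\omega<1$ | $r^\omega N^{1-\omega}$ | $d_{\rm eff}\log(d_{\rm eff}/\delta)$ | $d_{\rm eff}+r\log(r/\delta)$ |

For $\omega>1$ the earlier bound was already of optimal order. For $\omega=1$, $r\approx\sqrt N$ and $\delta=1/N$, the count falls from $r\log^2N$ to $r\log N$.

For $\omega<1$ and $r\approx\sqrt N$, $O(d_{\rm eff})$ draws suffice even with $\delta=\exp(-N^{(1-\omega)/2})$. At that confidence, the earlier bound is larger by a factor of order $N^{(1-\omega)/2}$.

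These comparisons concern orders of growth, and the absolute constants in (2) are larger than those in (1). Computing $h_i$ requires the $k$ leading eigenpairs of $K$. Since Theorem 2 holds for any $p$, constant-factor approximations of both scores are enough.

## 6. Conclusions

The cost of independent sampling for KRR splits into two terms. The effective dimension enters linearly, while the logarithm and the confidence level affect only the leading eigenvalues. Adding a second score to the leverage score distribution attains this cost with the usual weighted estimator. At fixed tolerance, no independent scheme does better in the worst case over kernels with a given spectrum.

## Appendix A. Proof of Lemma 2

Both sides are sums over the columns of $F$, so consider a single column $g\in\mathbb R^k$. Expand

$$\mathbb E\Big\|\sum_rY_r\mathbb E_rg\Big\|^2=\sum_{r,r'}\mathbb E\big[(Y_r\mathbb E_rg)^T(Y_{r'}\mathbb E_{r'}g)\big].$$

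*Diagonal terms.* One has $\mathbb EY_r^TY_r\preceq\mathbb E\|z_r\|^2u_ru_r^T\preceq\frac{t^2}{16s}I$. The vector $\mathbb E_rg$ is independent of $z_r$, and $\|\mathbb E_rg\|_E\le\|g\|_E$. These terms therefore sum to at most $\frac{t^2}{16}\|g\|_E^2$.

*A covariance bound.* Let $\xi$ be a centered scalar function of $z$, and let $Y$ be formed from $z$ as $Y_r$ is from $z_r$. The entries $z(l)$ are orthogonal in $L^2$, with second moments $c_l/s$ that are nonincreasing in $l$. By the symmetry of the leading $k\times k$ block and Bessel's inequality,

$$
\begin{aligned}
\|\mathbb E\,\xi Y\|_{\rm F}^2&\le2\sum_{j\le k}\sum_{l\ge j}\big(\mathbb E\,\xi z(j)z(l)\big)^2\\
&\le\frac2s\sum_{j\le k}c_j\,\mathbb E\,\xi^2z(j)^2\le\frac{2\varepsilon}s\,\mathbb E\xi^2.
\end{aligned}\tag{11}
$$

*Off-diagonal terms.* Fix $r\ne r'$ and condition on the other $s-2$ vectors. Write

$$\mathbb E_rg=g_0+\xi(z_{r'}),\qquad\mathbb E_{r'}g=g_0+\chi(z_r),\qquad g_0=\mathbb E_r\mathbb E_{r'}g,$$

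where $\xi$ and $\chi$ are centered and $\mathbb R^k$-valued. In each product containing $g_0$, one of $z_r,z_{r'}$ occurs only through its centered matrix $Y$, so the product has mean zero. What remains is

$$\sum_{l\le N}\sum_{i,j\le k}\mathbb E\big[(Y_r)_{li}\,\chi_j(z_r)\big]\;\mathbb E\big[(Y_{r'})_{lj}\,\xi_i(z_{r'})\big].$$

By Cauchy–Schwarz and (11), this is at most $\frac\varepsilon s(\mathbb E\|\chi\|^2+\mathbb E\|\xi\|^2)$.

Now remove the conditioning. Since $\chi=\mathbb E_{r'}(g-\mathbb E_rg)$, one has $\|\chi\|_E\le\|g-\mathbb E_rg\|_E$, and likewise $\|\xi\|_E\le\|g-\mathbb E_{r'}g\|_E$. The sum over ordered pairs is at most $2\varepsilon\mathcal D(g)$. □

## Appendix B. Proof of Theorem 2

Write $\hat A=\sum_r\phi_r\phi_r^T$ with $\phi_r=Ve_{i_r}/\sqrt{sp_{i_r}}$. Put

$$\varepsilon=\rho_2/s,\qquad D=tI+(1-t)A,\qquad X=A^{1/2}M^{-1}A^{1/2}.$$

By Lemma 1, $K-\tilde T-\mu H=\mu Q(X-A)Q^T$.

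*Upper bound on $X$.* Apply Theorem 1 to $z_r=D^{1/2}\phi_r$. Here $c_j=a_j(t+(1-t)a_j)\le a_j$ is nonincreasing, so at most $k$ of the $c_j$ exceed $t/2$. If $i_r=i$, then $z_r(j)^2=c_jq_j(i)^2/(sp_i)$, and hence

$$\sum_{j\le k}c_jz_r(j)^2\le\frac{h_i}{sp_i}\le\varepsilon.$$

Moreover, $c_j\le ta_j+a_j^2$ for all $j$, and $a_j^2\le ta_j/2$ for $j>k$. By (8) and $66\log2>16$,

$$\|z_r\|^2\le\frac{\frac32t\rho_1+\rho_2}s\le\frac{t^2}{16}.$$

Thus $A-\hat A\preceq tD^{-1}$ with probability at least $1-\delta/2$. On that event,

$$M\succeq I-tD^{-1}=(1-t)AD^{-1}. \tag{12}$$

Since $M\succeq LL^T$ implies $L^TM^{-1}L\preceq I$, taking $L=\sqrt{1-t}\,A^{1/2}D^{-1/2}$ gives

$$X\preceq\frac{D}{1-t}=A+\frac t{1-t}I. \tag{13}$$

*Lower bound on $X$.* The matrix Bernstein inequality [18, Theorem 1.4] states that independent centered symmetric $k\times k$ matrices $U_r$ with $\lambda_{\max}(U_r)\le R$ and $\|\sum_r\mathbb EU_r^2\|\le v$ satisfy

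$$\Pr\Big(\lambda_{\max}\Big(\sum_rU_r\Big)\ge t\Big)\le k\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).$$

Let $A_1$ and $\hat A_{11}$ be the leading $k\times k$ blocks of $A$ and $\hat A$. The matrix $A_1^{1/2}\hat A_{11}A_1^{1/2}$ has mean $A_1^2\preceq I$ and is a sum of independent positive semidefinite terms of norm at most $\varepsilon$. After centering, one may take $R=v=\varepsilon$. Hence, with probability at least $1-\delta/2$,

$$A_1^{1/2}(\hat A_{11}-A_1)A_1^{1/2}\preceq tI.$$

On this event, take any $x=(x_1,x_2)$ and set $u=(A_1^{1/2}x_1,0)$. Then

$$x^TXx\ge2u^TA^{1/2}x-u^TMu\ge x_1^TA_1x_1-t\|x_1\|^2\ge x^TAx-t\|x\|^2,$$

where the last step uses $a_j\le t/2$ for $j>k$. Together with (13), this proves (9). The bias term in (10) follows from (3) and the triangle inequality.

*The bound $v_1$.* Since $W^2\preceq\|W\|W$, the variance in (3) is at most

$$\nu^2\|W\|\sum_ja_j(M^{-1}\hat AM^{-1})_{jj}.$$

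Let $m_j=(M^{-1})_{jj}$. One has $\hat A=M-(I-A)$ and $m_j\ge1/M_{jj}\ge2-M_{jj}$. Therefore

$$(M^{-1}\hat AM^{-1})_{jj}\le m_j\big(1-(1-a_j)m_j\big)\le m_j\big[a_j+(1-a_j)(\hat A_{jj}-a_j)\big].$$

The last bracket equals $a_j^2+(1-a_j)\hat A_{jj}$ and is nonnegative.

Next, $m_j\le1/(1-\sqrt t)$. If $a_j\le\sqrt t$, this follows from $M\succeq I-A$. Otherwise (13) gives $m_j\le1+\sqrt t/(1-t)\le1/(1-\sqrt t)$. Finally, $\hat A_{jj}-a_j=a_jq_j^T(W-I)q_j$, and summing over $j$ gives $v_1$. The trace in $v_1$ is centered because $\mathbb E\hat A=A$.

*The bound $v_2$.* By (12) and $D\preceq I$, one has $M\succeq(1-t)A$. Adding $M\succeq I-A$ gives $\|M^{-1}\|\le2/(1-t)$. With (13),

$$\|A^{1/2}M^{-1}\|^2\le\|X\|\,\|M^{-1}\|\le\frac2{(1-t)^2}.$$

Since $\|VW\|_{\rm F}^2=\sum_il_iW_{ii}^2$, the variance is at most $v_2$. For $p_i>0$, the variable $sp_iW_{ii}$ is binomial, so $\mathbb EW_{ii}^2\le1+1/(sp_i)$. This gives the bound on $\mathbb Ev_2$. □

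## Appendix C. Proof of Theorem 3

Let $N'=2^n$ be the largest power of two not exceeding $N$. For $0\le\ell\le n$, split $\{1,\dots,N'\}$ into $2^\ell$ equal intervals, called cells of level $\ell$. Let $P_\ell$ be the orthogonal projector onto the span of their indicators. These spaces are nested, so there is an orthonormal basis $q_1,\dots,q_N$ whose first $2^\ell$ vectors span the range of $P_\ell$ for each $\ell$. Set $K=\sum_j\sigma_jq_jq_j^T$.

The assumption on $s$ implies one of the following two cases.

*Case 1: $s\le\frac k8\log(k/\delta)$.* Consider the level with $k'$ cells, where $k/2<k'\le k$, so that $k'\ge2$. The indicator $f$ of any such cell satisfies $\|f\|^2\ge\sigma_k\|f\|_{\mathcal H}^2\ge\frac\mu3\|f\|_{\mathcal H}^2$. It is therefore enough that some cell is missed.

Each of the $k'/2$ least likely cells has probability at most $2/(k'+2)$. It is missed with probability at least

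$$(1+2/k')^{-s}\ge e^{-4s/k}\ge\sqrt{\delta/k}.$$

Since $k'/2\ge\max\{1,k/4\}\ge\sqrt k/2$, the number of missed cells has mean $m\ge\sqrt\delta/2$. Two cells of probabilities $\pi$ and $\pi'$ are both missed with probability $(1-\pi-\pi')^s\le(1-\pi)^s(1-\pi')^s$. The second moment of that number is thus at most $m+m^2$. By Cauchy–Schwarz, some cell is missed with probability at least

$$\frac m{1+m}\ge\frac{\sqrt\delta}{2+\sqrt\delta}>\delta,$$

where the last step uses $\delta\le1/6$.

*Case 2: $s\le d_{\rm eff}/8$.* Here a suitable $f$ exists for every sample. Choose $\ell_0$ with $2s\le2^{\ell_0}<4s$, and note that $\ell_0\le n$ because $d_{\rm eff}\le N$. Put $\lambda_\ell=\sigma_{2^\ell}$ for $\ell\le n$, $\lambda_{n+1}=0$, and $\gamma_\ell=\lambda_\ell-\lambda_{\ell+1}\ge0$. All sums over $\ell$ below run from $\ell_0$ to $n$.

Comparing eigenvalues gives $K\succeq\sum_\ell\gamma_\ell P_\ell$. Grouping the indices dyadically gives

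$$8s\mu\le\mu d_{\rm eff}\le\sum_j\min\{\mu,\sigma_j\}\le4s\mu+\sum_\ell2^\ell\lambda_\ell.$$

Summation by parts then yields

$$\Gamma:=\sum_\ell2^\ell\gamma_\ell\ge\frac12\sum_\ell2^\ell\lambda_\ell\ge2s\mu.$$

Let $U_\ell$ be the union of the cells of level $\ell$ that contain a sampled input, so that $|U_\ell|\le sN'2^{-\ell}$. Define $g=\Gamma^{-1}\sum_\ell2^\ell\gamma_\ell1_{U_\ell}$. For every $x$, Cauchy–Schwarz gives

$$(x^Tg)^2\le\Big(\sum_\ell\gamma_\ell\|P_\ell x\|^2\Big)\frac{\sum_\ell4^\ell\gamma_\ell|U_\ell|}{\Gamma^2}\le(x^TKx)\,\frac{sN'}\Gamma.$$

Hence $g$ lies in the range of $K$ and $\|g\|_{\mathcal H}^2\le N'/(2\mu)$.

The function $f=1_{\{1,\dots,N'\}}-g$ vanishes at all sampled inputs. It equals one on $\{1,\dots,N'\}\setminus U_{\ell_0}$, so $\|f\|^2\ge N'/2$. Since $\sigma_1>\mu/3$,

$$\|f\|_{\mathcal H}^2\le\big(\sqrt3+1/\sqrt2\big)^2\frac{N'}\mu\le\frac{6N'}\mu.$$

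After normalization, $\|f\|_{\mathcal H}=1$ and $\|f\|^2\ge\mu/12$.

*The Nyström error.* In either case, write the normalized function as $f=K\alpha$. Since $Sf=0$, one has $\tilde T\alpha=0$ for all weights and regularization parameters. As $K-\tilde T\succeq0$,

$$\|f\|^2=\|(K-\tilde T)\alpha\|^2\le\|K-\tilde T\|\,\alpha^T(K-\tilde T)\alpha=\|K-\tilde T\|.\qquad\square$$
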